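\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,framed,algorithm,algorithmic,array,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\p}[1]{p^{(#1)}}

\begin{document}

\title{Open-Domain Projected-Gradient Analysis under Gradient Blow-Up:
A Sharp Condition with Application to Controllability Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Armijo projected-gradient method for a convex objective
that is differentiable only on an open set. Existing analyses keep the
sublevel sets away from the boundary of this set, which under compact
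constraints means that the objective tends to infinity there. We prove
that it is enough for the gradient norm to tend to infinity. The objective
may then be bounded, and its sublevel sets may touch the boundary.
Nevertheless, whenever a solution exists, every run converges to a
solution and keeps a positive distance from the boundary. If the gradient
is locally Lipschitz, the accepted step sizes have a positive lower bound,
and the objective and best stationarity residuals are $o(1/K)$. Under
compact constraints, gradient blow-up is also necessary for convergence to
persist under all linear changes of the objective. The proof rests on a
dimension-free limit on the number of separated levels through which the
gradient norm can climb. For controllability scoring, the results cover
fractional-power and entropy criteria. We also obtain a polynomial
iteration bound for the volumetric score that depends on the system only
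through its dimensions.
\end{abstract}

\section{Introduction}

The projected-gradient method with an Armijo search along the projection
arc needs no smoothness constant, and it converges for every
differentiable convex objective on $\Real^n$ that attains its constrained
minimum \cite{bertsekas1976,iusem2003}. Many objectives in control and
experimental design, however, are differentiable only where a matrix is
positive definite. The usual remedy is to reject trial points outside this
open domain. The remedy has a risk: repeated rejections can shrink the
steps so quickly that the iterates stall at a nonoptimal boundary point.

Earlier line-search analyses exclude this behavior through sublevel sets.
Songsiri and Vandenberghe \cite[Sec.~6.2]{songsiri2010} take the initial
sublevel set to be closed and bounded. Salzo \cite[Sec.~4]{salzo2017}
requires sublevel sets to have positive distance from the complement of
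the domain. Bello-Cruz, Li, and Nghia \cite[Assumption~A2]{bello2018}
relax this to containment in the interior of the domain, and they prove
$o(1/K)$ and linear rates. Sato \cite[Thm.~1]{sato2026} assumes that the
objective tends to $+\infty$ at the boundary. For a compact constraint
set, he deduces an explicit positive lower bound on the Armijo step sizes,
and from it rates and convergence of the iterates. None of these
hypotheses applies when the initial sublevel set reaches the boundary, as
it can for $\sum_i p_i\log p_i$ or $-\tr W^{1/2}$.

Such objectives have been treated by other algorithms. Bregman methods
replace the Euclidean geometry by one adapted to the objective
\cite{bbt2017}. For unconstrained problems, Tyurin \cite{tyurin2025},
building on \cite{li2023}, allows finite boundary values under a bound
$\|\nabla^2f\|_2\le\ell(\|\nabla f\|)$. His step sizes are computed from
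$\ell$ and make the gradient norm decrease. Armijo steps lack this
property, since one accepted step can land arbitrarily close to the
boundary. We show that the Armijo method always recovers from such steps,
provided that the gradient norm diverges at the boundary, however slowly.

Our application is controllability scoring
\cite{sato2024,sato2026,inoue2026}, where this method is used to divide an
actuation budget among input directions. The analysis in \cite{sato2026}
covers the volumetric controllability score (VCS) and the average-energy
controllability score (AECS). It does not cover the criteria lying between
the log-determinant and the trace of the Gramian. Moreover, its iteration
bound for the VCS can be exponential in the initial objective gap.

This paper makes three contributions.
\begin{enumerate}
\item
We obtain the boundary separation and the positive step-size bound of
\cite[Thm.~1]{sato2026}, and convergence of the iterates, for the same
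algorithm with gradient blow-up in place of objective blow-up
(Theorem~\ref{thm:main}). Compactness of the constraint set is relaxed to
solvability, and no second derivatives are needed. For compact constraint
sets, no weaker hypothesis that is invariant under adding linear functions
gives this convergence (Theorem~\ref{thm:necessity}).
\item
With finite boundary values, the step-size bound cannot in general be
uniform over a compact set of initial points. We prove that a
fraction-to-the-boundary test restores an explicit uniform bound
(Theorem~\ref{thm:apriori}).
\item
We extend the convergence theory of controllability scoring to a class of
spectral criteria that may remain finite at singular Gramians
(Theorem~\ref{thm:spectral}). For the VCS with $n$ states and $m$ inputs,
we show that $\mathcal O(mn\log m+mn^2/\varepsilon)$ iterations on the
simplex give accuracy $\varepsilon$ from the uniform allocation, for every
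controllable system and every horizon (Theorem~\ref{thm:vcs}).
\end{enumerate}

Section~\ref{sec:general} contains the general theory, and
Section~\ref{sec:scoring} applies it to controllability scoring.
Section~\ref{sec:examples} gives two examples that mark the limits of the
results, and Section~\ref{sec:conclusion} summarizes. The proofs are
collected in the Appendix.

{\it Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\Ball(z,r)$ for the closed
ball with center $z$ and radius $r$, and $P_C$ for the Euclidean
projection onto $C$. The complement of $U$ is $U^c$, and
$\dist(p,\emptyset):=+\infty$. The linear span of $C-C$ is $\mathcal L_C$.
For symmetric matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ are the
spectral and Frobenius norms, and $\succeq$ and $\succ$ refer to the
semidefinite order. Lipschitz constants are taken to be positive.

\section{Open-domain analysis under gradient blow-up}
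\label{sec:general}

The problem under study is
\begin{framed}
\vspace{-1em}
\begin{align}
\label{prob}
\begin{aligned}
&\text{minimize} && f(p)\\
&\text{subject to} && p\in C\cap U.
\end{aligned}
\end{align}
\vspace{-1em}
\end{framed}
\noindent
Its infimum is denoted by $f^\star\in[-\infty,\infty)$. The next two
assumptions are in force throughout this section.

\begin{assumption}
\label{ass:set}
The sets $C,U\subset\Real^n$ are convex and intersect, $C$ is closed, and
$U$ is open.
\end{assumption}

\begin{assumption}
\label{ass:f}
The objective $f:U\to\Real$ is convex and differentiable.
\end{assumption}

The gradient is then continuous on $U$
\cite[Cor.~25.5.1]{rockafellar1970}.

\subsection{Relation to earlier open-domain results}

\begin{table*}[t]
\centering
\caption{Hypotheses in open-domain analyses of Euclidean gradient methods.}
\label{tab}
{\footnotesize
\renewcommand{\arraystretch}{1.15}
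\begin{tabularx}{\linewidth}{@{}lXccc@{}}
\hline
Reference & Hypothesis & Step size & Constraints &
\shortstack{Sublevel set may\\reach the boundary}\\
\hline
Songsiri and Vandenberghe \cite{songsiri2010}
& Closed and bounded initial sublevel set & Backtracking & Yes & No\\
Salzo \cite{salzo2017}
& Sublevel sets at positive distance from $U^c$ & Backtracking & Yes & No\\
Bello-Cruz et al.\ \cite{bello2018}
& Sublevel sets of the closed objective lie in $U$ & Backtracking & Yes & No\\
Sato \cite{sato2026}
& $f\to+\infty$ at the boundary; $C$ compact & Backtracking & Yes & No\\
Tyurin \cite{tyurin2025}
& $\|\nabla^2f\|_2\le\ell(\|\nabla f\|)$ with $\ell$ known
& Formula in $\ell$ & No & Yes\\
This paper
& $\|\nabla f\|\to\infty$ at the boundary & Backtracking & Yes & Yes\\
\hline
\end{tabularx}}
\end{table*}

For $p\in C\cap U$ and $\alpha>0$, put
\[
q_\alpha(p):=P_C(p-\alpha\nabla f(p)),\qquad
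\mathcal G_\alpha(p):=\frac{p-q_\alpha(p)}{\alpha}.
\]
We use three standard properties of the projection
\cite[Thms.~6.41, 6.42, 10.9]{beck2017}. First, $q=q_\alpha(p)$ satisfies
\begin{align}
(p-q)^\top(y-q)\le\alpha\nabla f(p)^\top(y-q)\qquad(y\in C).
\label{eq:vi}
\end{align}
Second, the choice $y=p$ gives
\begin{align}
\|p-q\|^2\le\alpha\nabla f(p)^\top(p-q),\quad
\|p-q\|\le\alpha\|\nabla f(p)\|.
\label{eq:proj}
\end{align}
Third, $\|\mathcal G_\alpha(p)\|$ is nonincreasing in $\alpha$. Since $U$
is open, a feasible $p$ is optimal exactly when
$\nabla f(p)^\top(y-p)\ge0$ for all $y\in C$, that is, when
$\mathcal G_\alpha(p)=0$.

Table~\ref{tab} lists the closest results. The comparison concerns the
treatment of the boundary. In other respects, \cite{salzo2017} and
\cite{bello2018} are broader: both admit a general proximal term, and
\cite{salzo2017} allows variable metrics in Hilbert space.

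\subsection{Gradient blow-up and the domain-aware line search}

Our boundary condition is the steepness property of essentially smooth
functions \cite[Sec.~26]{rockafellar1970}, imposed only along $C$.

\begin{assumption}[Gradient blow-up]
\label{ass:steep}
If a sequence $\{y_j\}\subset C\cap U$ converges to a point outside $U$,
then $\|\nabla f(y_j)\|\to\infty$.
\end{assumption}

The boundary-blow-up condition of \cite{sato2026} requires
$f(y_j)\to+\infty$ along such sequences. It implies
Assumption~\ref{ass:steep}, because
$f(y_j)\le f(z)+\|\nabla f(y_j)\|\|y_j-z\|$ for any fixed $z\in U$. The
converse fails for $f(x)=x\log x$ with $C=[0,1]$ and $U=(0,\infty)$.

Fix $\sigma\in(0,1)$ and $\theta\in[0,1)$. We call $\alpha$
\emph{acceptable} at $p\in C\cap U$ if $q=q_\alpha(p)$ satisfies
\begin{align}
&p+(1-\theta)^{-1}(q-p)\in U,\label{eq:domain}\\
&f(q)\le f(p)+\sigma\nabla f(p)^\top(q-p).\label{eq:armijo}
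\end{align}
Condition \eqref{eq:domain} implies $q\in U$ and is tested first. For
$\theta=0$, Algorithm~\ref{alg} is \cite[Algorithm~1]{sato2026} with the
stopping test omitted. The choice $\theta>0$ is the
fraction-to-the-boundary rule of interior-point methods
\cite[Ch.~19]{nocedal2006}. Among our theorems, only
Theorem~\ref{thm:apriori} requires $\theta>0$.

\begin{algorithm}[t]
\caption{Armijo projected gradient with a domain test}
\label{alg}
\textbf{Input:} $\p0\in C\cap U$, $\bar\alpha>0$,
$\sigma,\rho\in(0,1)$, $\theta\in[0,1)$.
\begin{algorithmic}[1]
\FOR{$k=0,1,\ldots$}
\STATE Let $\alpha_k$ be the first of
$\bar\alpha,\rho\bar\alpha,\rho^2\bar\alpha,\ldots$ that is acceptable at
$\p k$.
\STATE Set $\p{k+1}:=q_{\alpha_k}(\p k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:accept}
The following statements hold.
\begin{enumerate}
\item
Every nonoptimal $x\in C\cap U$ has a neighborhood $V\subset U$ and a
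number $\alpha^\circ>0$ such that all $\alpha\in(0,\alpha^\circ]$ are
acceptable at all $p\in C\cap V$.
\item
Let $p\in C$, and let $\nabla f$ be $L$-Lipschitz on
$\Ball(p,\eta)\subset U$. If $\|q_\alpha(p)-p\|\le(1-\theta)\eta$ and
$\alpha\le2(1-\sigma)/L$, then $\alpha$ is acceptable at $p$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

At an optimal point every step size is acceptable and the iterate does not
move. Hence every line search terminates, and each run is an infinite
sequence. If all trial step sizes not exceeding $\alpha^\circ$ are
acceptable at $\p k$, then
\begin{align}
\alpha_k\ge\min\{\bar\alpha,\rho\alpha^\circ\}.
\label{eq:grid}
\end{align}
We abbreviate $f_k:=f(\p k)$, $g_k:=\nabla f(\p k)$,
$\gamma_k:=\|g_k\|$, and $\delta_k:=f_k-f^\star$. By \eqref{eq:proj} and
\eqref{eq:armijo}, $f_k$ is nonincreasing.

\subsection{Gradient ladders and the possible limits of a run}

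When sublevel sets reach the boundary, the decrease of $f_k$ does not
localize the iterates. We control the growth of $\gamma_k$ instead.

Consider a bounded run. Choose $z\in C\cap U$, $F\in\Real$, $\Omega>0$,
and $R\ge r>0$ such that, for all $k$,
\begin{align}
\begin{aligned}
&\Ball(z,r)\subset U, &&f\le F\ \text{on }\Ball(z,r),\\
&\|\p k-z\|\le R, &&F-\sigma\Omega\le f_k\le F.
\end{aligned}
\label{eq:data}
\end{align}
This is possible because $f$ is continuous and lies above its
linearization at $z$. The ball need not lie in $C$. Define
\begin{align}
\kappa:=\frac Rr,\quad
\Gamma:=\frac{4\kappa\Omega}{r},\quad
\Lambda:=1+\frac{6\kappa}{\sigma},\quad
N:=\lfloor32\kappa^2\rfloor.
\label{eq:constants}
\end{align}
For iteration indices $a_1<\dots<a_J<e$, put
$m_i:=\min_{a_i\le k<e}\gamma_k$. We say that these indices form a
\emph{ladder with $J$ rungs} if
\begin{align}
m_1\ge\Gamma,\qquad m_{i+1}\ge\Lambda\gamma_{a_i}\quad(1\le i<J).
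\label{eq:ladder}
\end{align}
In words, from each rung until time $e$, the gradient norm stays at least
$\Lambda$ times as large as it was at the previous rung.

\begin{lemma}
\label{lem:ladder}
In a bounded run, no ladder has more than $N$ rungs. Consequently,
$\liminf_{k\to\infty}\gamma_k<\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ladder}.
\end{IEEEproof}

The proof examines the unit vectors pointing from $\p e$ to the rungs.
Steps with large gradients approach the ball $\Ball(z,r)$, and so all
these vectors have a definite component along $\p e-z$. This part adapts
the classical length estimate for sequences that are Fej\'er monotone with
respect to a ball \cite[Ch.~5]{bauschke2017}. The main point is that the
separation in \eqref{eq:ladder} makes the same vectors pairwise almost
orthogonal or obtuse. Only a bounded number of vectors can have both
properties. Neither the dimension nor a smoothness constant enters.

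Lemma~\ref{lem:ladder} leads to a classification of all runs that needs no
boundary assumption.

\begin{theorem}
\label{thm:limits}
Under Assumptions~\ref{ass:set} and \ref{ass:f}, every run of
Algorithm~\ref{alg} satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] $\p k$ converges to an optimal solution.
\item[(b)] There is no optimal solution, $\|\p k\|\to\infty$, and
$f_k\to f^\star$.
\item[(c)] $\p k$ converges to a point of $C\setminus U$, and
$\liminf_{k\to\infty}\gamma_k<\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Step-size bound, convergence, and rates}

Gradient blow-up rules out alternative (c), which gives our main result.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:set}--\ref{ass:steep}, every run of
Algorithm~\ref{alg} satisfies $f_k\to f^\star$. If $C$ is bounded, then
\eqref{prob} has an optimal solution. Whenever \eqref{prob} has an optimal
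solution, the following statements hold for every run.
\begin{enumerate}
\item
The iterates converge to an optimal solution $p^\star$, and
$\inf_k\dist(\p k,U^c)>0$.
\item
If $\nabla f$ is locally Lipschitz on $U$, then
\[
\underline\alpha:=\inf_k\alpha_k>0 .
\]
Moreover, if $L_\star$ is a Lipschitz constant of $\nabla f$ on some
neighborhood of $p^\star$, then for all large $k$,
\begin{align}
\alpha_k\ge\min\{\bar\alpha,\,2\rho(1-\sigma)/L_\star\}.
\label{eq:eventual}
\end{align}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
For a given run, the proof uses Assumption~\ref{ass:steep} only along
sequences in the initial sublevel set. If that set is closed in $\Real^n$,
as in the first four rows of Table~\ref{tab}, this restricted assumption
holds vacuously.
\end{remark}

With the step sizes bounded below, rates follow by familiar arguments. See
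\cite{salzo2017,bello2018} for $o(1/K)$ and linear rates, and
\cite{nesterov2012} for the use of the second half of a run to bound the
stationarity residual.

\begin{corollary}
\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, statement 2), let
$Q:=\|\p0-p^\star\|^2+2\bar\alpha\delta_0/\sigma$. For all $K\ge0$,
\begin{align}
\delta_K\le\frac{Q}{2\underline\alpha(K+1)},\quad
\min_{k\le K}\|\mathcal G_{\alpha_k}(\p k)\|
\le\frac{\sqrt{2Q/\sigma}}{\underline\alpha(K+1)},
\label{eq:rates}
\end{align}
and both left-hand sides are $o(1/K)$. Let $\mathcal S$ be the solution
set. If, for some $\mu>0$,
\begin{align}
f(p)-f^\star\ge\frac\mu2\dist(p,\mathcal S)^2
\label{eq:growth}
\end{align}
holds at $p=\p k$, then
\begin{align}
\delta_{k+1}\le
\Bigl(1-\frac\sigma2\min\{1,\mu\alpha_k\}\Bigr)\delta_k.
\label{eq:linear}
\end{align}
If \eqref{eq:growth} holds for all feasible $p$ near $p^\star$, then
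$\delta_k$ and $\|\p k-p^\star\|$ decay geometrically.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The corresponding orders in \cite[Thm.~2]{sato2026} are $\mathcal O(1/K)$
and $\mathcal O(K^{-1/2})$. If $f$ is twice continuously differentiable,
Taylor's formula gives \eqref{eq:growth} near $p^\star$ as soon as
$\nabla^2f(p^\star)$ is positive definite on $\mathcal L_C$. The curvature
condition of \cite[Thm.~3]{sato2026} is therefore covered.

\subsection{Necessity of gradient blow-up}

Both objective blow-up and gradient blow-up are unaffected by adding a
linear function to $f$. Among hypotheses with this invariance,
Assumption~\ref{ass:steep} is the weakest possible for compact $C$.

\begin{theorem}
\label{thm:necessity}
Let $C$ be compact, and put $f_c(p):=f(p)+c^\top p$. Under
Assumptions~\ref{ass:set} and \ref{ass:f}, the following are equivalent.
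\begin{enumerate}
\item Assumption~\ref{ass:steep} holds.
\item For every $c\in\Real^n$, every run for $f_c$ converges to a
minimizer of $f_c$ on $C\cap U$.
\item For every $c\in\Real^n$, some run for $f_c$ keeps a positive
distance from $U^c$.
\item For every $c\in\Real^n$, $f_c$ has a minimizer on $C\cap U$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:necessity}.
\end{IEEEproof}

The equivalence of 1) and 4) is a constrained variant of a classical fact
\cite[Thm.~26.1]{rockafellar1970}. The algorithmic content is that 4)
implies 2): if all the linearly perturbed problems have solutions, then
Algorithm~\ref{alg} solves all of them, from every initial point and with
every choice of parameters.

\subsection{A priori bounds under a fraction-to-the-boundary test}

For $\theta=0$, the number $\underline\alpha$ need not be bounded away
from zero as $\p0$ ranges over a compact subset of $C\cap U$; see
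Section~\ref{sec:ex2}. Any $\theta>0$ removes this defect. It limits the
growth of $\gamma_k$ in one step, and Lemma~\ref{lem:ladder} then limits
the growth over the whole run.

Let $C$ be compact, let $\theta\in(0,1)$, and let
Assumption~\ref{ass:steep} hold. The data in \eqref{eq:data} can now be
fixed before the run. Choose $z$ and $r$ with $\Ball(z,r)\subset U$, let
$F\ge f_0$ be an upper bound for $f$ on this ball, and take
\[
R=\max\{r,\diam C\},\qquad
\sigma\Omega>F-f(z)+R\|\nabla f(z)\|.
\]
Put $\varrho(p):=\min\{1,\dist(p,U^c)\}$. For $a>0$, the set
$\mathcal K(a):=\{p\in C\mid\varrho(p)\ge a\}$ is a compact subset of $U$.
For $t\ge\gamma_0$, define
\begin{align*}
d(t)&:=\inf\{\varrho(p)\mid p\in C\cap U,\ \|\nabla f(p)\|\le t\},\\
H(t)&:=\max\Bigl\{t,\max_{q\in\mathcal K(\theta d(t))}\|\nabla f(q)\|\Bigr\}.
\end{align*}
Compactness of $C$ and Assumption~\ref{ass:steep} give $d(t)>0$, so $H(t)$
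is finite.

\begin{theorem}
\label{thm:apriori}
In this setting, take $M_0\ge\max\{\gamma_0,\Gamma\}$ and define
$M_{i+1}:=\Lambda H(M_i)$, $M:=M_N$, and $d_\star:=d(M)$. Then
\[
\gamma_k\le M,\qquad\dist(\p k,U^c)\ge d_\star\qquad(k\ge0).
\]
If $\nabla f$ is $L$-Lipschitz on the set of points within distance
$d_\star/2$ of $\mathcal K(d_\star)$, then
\begin{align}
\underline\alpha\ge
\min\Bigl\{\bar\alpha,\ \frac{\rho(1-\theta)d_\star}{2M},\
\frac{2\rho(1-\sigma)}{L}\Bigr\}.
\label{eq:apriori}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:necessity}.
\end{IEEEproof}

Such an $L$ exists whenever $\nabla f$ is locally Lipschitz. The initial
point enters these bounds only through upper bounds on $f_0$ and
$\gamma_0$. The algorithm does not use any of the constants.

\section{Controllability scoring with spectral criteria}
\label{sec:scoring}

We adopt the model of \cite[Sec.~III]{sato2026}. Given
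$A\in\Real^{n\times n}$, input directions $b_1,\ldots,b_m\in\Real^n$, and
a horizon $T>0$, define
\[
W_i:=\int_0^T e^{At}b_ib_i^\top e^{A^\top t}\,dt,\qquad
W(p):=\sum_{i=1}^m p_iW_i.
\]
The decision variable $p$ now lies in $\Real^m$. It is constrained to a
compact convex subset $C$ of the probability simplex $\Delta_m$, and the
objective domain is $U=X:=\{p\in\Real^m\mid W(p)\succ0\}$. We assume
$C\cap X\ne\emptyset$; this is characterized in terms of controllability
in \cite[Sec.~III-A]{sato2026}.

\subsection{Criteria that stay finite at singular Gramians}

Let $h:(0,\infty)\to\Real$ be twice continuously differentiable with
\begin{align}
h''>0,\qquad\lim_{t\downarrow0}h'(t)=-\infty,
\label{eq:h}
\end{align}
and consider the objective $f_h(p):=\tr h(W(p))$. The choices
$h(t)=-\log t$ and $h(t)=1/t$ give the VCS and the AECS. Condition
\eqref{eq:h} also admits the entropy $h(t)=t\log t$ and the powers
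$h(t)=-t^s$ with $0<s<1$. The powers are equivalent to Kiefer's
matrix-mean criteria \cite[Ch.~6]{pukelsheim2006}, which connect the
determinant ($s\to0$) to the trace ($s\to1$). For the entropy and the
powers, $f_h$ is bounded on $C\cap X$. Objective blow-up therefore fails
whenever $C$ contains an allocation with a singular Gramian.

\begin{theorem}
\label{thm:spectral}
Under \eqref{eq:h}, $f_h$ has a minimizer on $C\cap X$, and every run of
Algorithm~\ref{alg} converges to a minimizer. The step sizes satisfy
$\underline\alpha>0$, and \eqref{eq:rates} holds with both residuals
$o(1/K)$. The convergence is linear if $C$ is a polytope or if
$v\mapsto W(v)$ is injective on $\mathcal L_C$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:scoring}.
\end{IEEEproof}

The polytope case includes the simplex and its faces, and it allows
nonunique optimal allocations. Its proof uses Hoffman's error bound in the
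manner of Luo and Tseng \cite{luo1992}.

\subsection{A system-independent iteration bound for the VCS}

Sublevel sets can give poor constants even when the objective blows up.
Take $A=0$, $T=1$, $C=\Delta_n$ with $m=n\ge2$, and the coordinate vectors
as inputs. The VCS objective is then $-\sum_i\log p_i$. Its initial
sublevel set contains a point with $p_1=e^{-\delta_0}/n$, where the
Hessian has norm at least $n^2e^{2\delta_0}$. The iteration bound obtained
from \cite[Thms.~1 and 2]{sato2026} thus contains the factor
$e^{2\delta_0}/\varepsilon$.

We avoid this factor by bounding the curvature through the gradient at the
current iterate. This device comes from the Frank--Wolfe analyses of
Khachiyan \cite{khachiyan1996} and Zhao and Freund \cite{zhao2023}.
Suppose that $C$ is not a singleton, and let $D:=\diam C$. Let $w\in(0,D]$
be the largest number such that $C-C$ contains every $v\in\mathcal L_C$
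with $\|v\|\le w$.

\begin{theorem}
\label{thm:vcs}
Let $f(p)=-\log\det W(p)$ and $\theta\in[0,1/2]$, and put
$\beta:=\min\{\bar\alpha n^2,\rho(1-\sigma)w^2/2\}$. For every
$\varepsilon>0$, Algorithm~\ref{alg} gives $\delta_K\le\varepsilon$
whenever
\begin{align}
K\ge\frac{2D^2}{\sigma\beta}\Bigl(\delta_0+\frac{n^2}{\varepsilon}\Bigr).
\label{eq:vcs}
\end{align}
In particular, if $C=\Delta_m$, $\bar\alpha\ge1$, and $\p0$ is the uniform
allocation, it suffices that
\begin{align}
K\ge\frac{2m}{\rho\sigma(1-\sigma)}
\Bigl(n\log m+\frac{n^2}{\varepsilon}\Bigr).
\label{eq:vcs_simplex}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:scoring}.
\end{IEEEproof}

The initial gap enters \eqref{eq:vcs} additively. The bound
\eqref{eq:vcs_simplex} does not involve $A$, the $b_i$, or $T$, so it is
unaffected by ill-conditioning of the Gramians. Theorem~\ref{thm:vcs} is a
statement about the projected-gradient method: the Frank--Wolfe bounds in
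\cite{khachiyan1996,zhao2023} do not have the factor $m$ in front of
$n^2/\varepsilon$.

\section{Examples}
\label{sec:examples}

\subsection{Stalling without gradient blow-up}

Alternative (c) of Theorem~\ref{thm:limits} can occur even when a solution
exists. Let $C=[-5,5]^2$, $U=\{(x,y)\mid y>0\}$, and
\[
f(x,y)=\tfrac12(y-x+1)^2+\tfrac12(x-2)^2.
\]
The solution is $(2,1)$, with value $0$. In the region $|x|\le1/2$,
$0<y\le1/2$, we have $\partial_yf\ge1/2$ and
$|\partial_xf|\le9/2\le9\,\partial_yf$. An accepted step from this region
has $y^+>0$, so its second coordinate is not changed by the projection.
Hence $y^+<y$ and $|x^+-x|\le9(y-y^+)$. By induction, a run with
$|x^{(0)}|<1/4$ and $0<y^{(0)}<1/36$ never leaves the region. For every
choice of parameters it has $f_k\ge9/8$ for all $k$.

\subsection{Nonuniformity of the step-size bound for $\theta=0$}
\label{sec:ex2}

Let $f(x)=x-2\sqrt x$, $U=(0,\infty)$, and $C=[0,10]$.
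Assumption~\ref{ass:steep} holds, and the solution is $x=1$. Take
$\bar\alpha=27/2$, $\sigma=1/4$, and $\theta=0$.

The map $x\mapsto x-\bar\alpha f'(x)$ vanishes at $x=9$ and has derivative
$3/4$ there. As $x^{(0)}\downarrow9$, the first trial point is therefore
positive and tends to $0$. The two sides of \eqref{eq:armijo} tend to $0$
and $3/2$, so this trial is accepted. Thus $x^{(1)}\downarrow0$, and
$\gamma_1\to\infty$ although $\gamma_0\to2/3$.

For $0<x\le1/4$ we have $-f'(x)\ge1/(2\sqrt x)$. An accepted step to
$x^+>x$ then satisfies
\[
\frac{x^+-x}{8\sqrt x}\le f(x)-f(x^+)
\le\frac{2(x^+-x)}{\sqrt{x^+}+\sqrt x},
\]
which forces $x^+\le225x$. It follows that $\alpha_1\to0$ as
$x^{(0)}\downarrow9$, and that the number of iterations needed to return
above $1/4$ tends to infinity. Each run converges by
Theorem~\ref{thm:main}. However, no step-size bound or iteration bound
holds uniformly over $x^{(0)}\in[9,10]$, so Theorem~\ref{thm:apriori} has
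no analogue for $\theta=0$.

\section{Conclusions}
\label{sec:conclusion}

\subsection{Summary}

The domain-aware Armijo method can converge to the boundary only if its
gradients stay bounded along a subsequence. Gradient blow-up therefore
gives convergence on solvable problems and, with a locally Lipschitz
gradient, a positive step-size bound and $o(1/K)$ rates. For compact
constraints it is the exact condition for convergence under all linear
perturbations. In controllability scoring, it covers criteria that remain
finite when controllability is lost. For the VCS on the simplex, the
iteration count has a polynomial bound that is uniform over all systems of
given dimensions.

\subsection{Extensions and open questions}

Section~\ref{sec:scoring} uses only the fact that $W_i\succeq0$. Its
results therefore hold for observability Gramians and for the information
matrices of optimal experimental design. The bound in
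Theorem~\ref{thm:apriori} iterates $\Lambda H$ about $32\kappa^2$ times and
can be very large. We do not know whether the quadratic dependence on
$\kappa$ in Lemma~\ref{lem:ladder} is necessary, or whether the power
criteria admit a polynomial bound like \eqref{eq:vcs_simplex}.

\appendix

\subsection{Proof of Lemma~\ref{lem:accept} and one-step inequalities}
\label{app:basic}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:accept}]
Write $q=q_\alpha(p)$ and $a=\nabla f(p)^\top(p-q)$. By \eqref{eq:proj},
$a\ge\|q-p\|^2/\alpha$.

1) Let $\chi:=\|\mathcal G_{\bar\alpha}(x)\|/2>0$. By continuity, there is
$\eta>0$ such that $\Ball(x,2\eta)\subset U$, any two gradients on this
ball differ by at most $(1-\sigma)\chi$ in norm, and
$\|\mathcal G_{\bar\alpha}\|\ge\chi$ on $C\cap V$, where
$V:=\Ball(x,\eta)$. Choose $\alpha^\circ\in(0,\bar\alpha]$ with
$\alpha^\circ\|\nabla f\|\le(1-\theta)\eta$ on $V$.

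Let $p\in C\cap V$ and $\alpha\le\alpha^\circ$. By \eqref{eq:proj}, both
$q$ and the point in \eqref{eq:domain} lie in $\Ball(x,2\eta)$. Moreover,
$a\ge\|\mathcal G_\alpha(p)\|\|q-p\|\ge\chi\|q-p\|$. Convexity now gives
\begin{align*}
f(q)-f(p)&\le\nabla f(q)^\top(q-p)\\
&\le-a+(1-\sigma)\chi\|q-p\|\le-\sigma a.
\end{align*}

2) The point in \eqref{eq:domain} lies in $\Ball(p,\eta)$. As in
\cite{sato2026}, the descent lemma on this ball gives
\[
f(q)-f(p)\le-a+\tfrac L2\|q-p\|^2
\le-\bigl(1-\tfrac{L\alpha}2\bigr)a\le-\sigma a,
\]
which is \eqref{eq:armijo}.
\end{IEEEproof}

We next record three inequalities for later use. Put $s_k:=\p k-\p{k+1}$.
By \eqref{eq:proj} and \eqref{eq:armijo},
\begin{align}
\frac{\|s_k\|^2}{\alpha_k}\le g_k^\top s_k\le\frac{f_k-f_{k+1}}{\sigma},
\qquad\|s_k\|\le\alpha_k\gamma_k.
\label{eq:decrease}
\end{align}
For $y\in C$ we have the identity
\[
\|\p{k+1}-y\|^2-\|\p k-y\|^2=2s_k^\top(y-\p{k+1})-\|s_k\|^2.
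\]
Apply \eqref{eq:vi}, write $y-\p{k+1}=(y-\p k)+s_k$, and use
\eqref{eq:decrease}. This gives
\begin{multline}
\|\p{k+1}-y\|^2-\|\p k-y\|^2\\
\le2\alpha_k\Bigl(g_k^\top(y-\p k)+\frac{f_k-f_{k+1}}{\sigma}\Bigr).
\label{eq:key}
\end{multline}
Finally, for $t\in[0,1]$, apply \eqref{eq:vi} at the point
$\p k+t(y-\p k)\in C$:
\[
\|s_k\|^2+ts_k^\top(y-\p k)
\le\alpha_kg_k^\top s_k+\alpha_ktg_k^\top(y-\p k).
\]
The left-hand side is at least $-t^2\|y-\p k\|^2/4$. Together with
\eqref{eq:decrease}, this yields
\begin{align}
\frac{f_k-f_{k+1}}{\sigma}\ge
tg_k^\top(\p k-y)-\frac{t^2\|\p k-y\|^2}{4\alpha_k}.
\label{eq:progress}
\end{align}

\subsection{Proof of Lemma~\ref{lem:ladder}}
\label{app:ladder}

\begin{IEEEproof}
Let $a_1<\dots<a_J<e$ be a ladder, and define
\begin{align*}
x_i&:=\p{a_i}-\p e,& E_i&:=(f_{a_i}-f_e)/\sigma,\\
\tau_i&:=\sum_{k=a_i}^{e-1}\alpha_k,&
T_i&:=\sum_{k=a_i}^{e-1}\alpha_k\gamma_k.
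\end{align*}
Then $\Omega\ge E_1\ge\dots\ge E_J\ge0$ and $T_i\ge m_i\tau_i>0$. Since
$x_i=\sum_{k=a_i}^{e-1}s_k$, \eqref{eq:decrease} and the Cauchy--Schwarz
inequality give
\begin{align}
\|x_i\|\le T_i,\qquad
\|x_i\|^2\le\tau_i\sum_{k=a_i}^{e-1}\frac{\|s_k\|^2}{\alpha_k}
\le\tau_iE_i.
\label{eq:cs}
\end{align}

\emph{Step 1: a common direction.}
Let $a_1\le k<e$, so that $\gamma_k\ge\Gamma\ge2\Omega/r$. The gradient
inequality at $\p k$, evaluated at $z+rg_k/\gamma_k\in\Ball(z,r)$, gives
\[
g_k^\top(z-\p k)\le F-f_k-r\gamma_k.
\]
Since $F\ge f_k$ and $\sigma<1$,
\[
F-f_k+\frac{f_k-f_{k+1}}{\sigma}\le\frac{F-f_{k+1}}{\sigma}
\le\Omega\le\frac{r\gamma_k}{2}.
\]
Thus the right-hand side of \eqref{eq:key} with $y=z$ is at most
$-r\alpha_k\gamma_k$. Summing over $a_i\le k<e$, we obtain
\begin{align}
rT_i&\le\|\p{a_i}-z\|^2-\|\p e-z\|^2\notag\\
&=\|x_i\|^2+2x_i^\top(\p e-z).
\label{eq:ball}
\end{align}
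The last expression equals $x_i^\top(\p{a_i}+\p e-2z)$, which is at most
$2R\|x_i\|$. Hence $x_i\ne0$ and
\begin{align}
\tau_i\le T_i/m_i\le2\kappa\|x_i\|/m_i.
\label{eq:tau}
\end{align}
By \eqref{eq:cs} and \eqref{eq:tau},
\[
\|x_i\|\le2\kappa E_i/m_i\le2\kappa\Omega/\Gamma=r/2.
\]
Using this and $T_i\ge\|x_i\|$ in \eqref{eq:ball}, we get
$2x_i^\top(\p e-z)\ge r\|x_i\|/2$. The unit vectors $u_i:=x_i/\|x_i\|$
therefore satisfy $u_i^\top(\p e-z)\ge r/4$. As $\|\p e-z\|\le R$,
\begin{align}
\|u_1+\dots+u_J\|\ge\frac{J}{4\kappa}.
\label{eq:lower}
\end{align}

\emph{Step 2: pairwise inner products.}
Let $i<j$ and $a_j\le k<e$. By convexity and $f_{a_i}\ge f_k$,
\[
g_k^\top(\p{a_i}-\p k)+\frac{f_k-f_{k+1}}{\sigma}
\le\frac{f_{a_i}-f_{k+1}}{\sigma}\le E_i.
\]
Summing \eqref{eq:key} with $y=\p{a_i}$ over these $k$ gives
\[
\|x_i\|^2-\|x_i-x_j\|^2\le2\tau_jE_i.
\]
With \eqref{eq:cs} and $E_j\le E_i$, it follows that
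\[
2x_i^\top x_j\le\|x_j\|^2+2\tau_jE_i\le3\tau_jE_i.
\]
Convexity also gives $E_i\le\gamma_{a_i}\|x_i\|/\sigma$. Combining this
with \eqref{eq:tau} for the index $j$, we find
\begin{align}
u_i^\top u_j\le\frac{3\kappa}{\sigma}\,\frac{\gamma_{a_i}}{m_j}
\le\frac{3\kappa}{\sigma}\,\Lambda^{-(j-i)}.
\label{eq:angle}
\end{align}
The last inequality follows from \eqref{eq:ladder} and
$\gamma_{a_l}\ge m_l$ for every $l$.

\emph{Step 3: counting.}
By \eqref{eq:lower}, \eqref{eq:angle}, and the definition of $\Lambda$,
\[
\frac{J^2}{16\kappa^2}\le J+2\sum_{i<j}u_i^\top u_j
\le J+\frac{6\kappa J}{\sigma(\Lambda-1)}=2J.
\]
Hence $J\le N$.

Now suppose that $\gamma_k\to\infty$. Choose $a_1$ with
$\gamma_k\ge\Gamma$ for all $k\ge a_1$. Given $a_i$, choose $a_{i+1}>a_i$
with $\gamma_k\ge\Lambda\gamma_{a_i}$ for all $k\ge a_{i+1}$. With
$e:=a_{N+1}+1$, these indices form a ladder with $N+1$ rungs, which is
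impossible.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm:limits} and \ref{thm:main} and
Corollary~\ref{cor:rates}}
\label{app:main}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limits}]
The alternatives are mutually exclusive. Let
$f_\infty:=\lim_kf_k\ge f^\star$. If $y\in C\cap U$ and
$f(y)\le f_\infty$, then convexity and summation of \eqref{eq:key} give
\begin{multline}
\|\p{K+1}-y\|^2+2\sum_{k=0}^K\alpha_k(f_k-f(y))\\
\le\|\p0-y\|^2+\frac{2\bar\alpha}{\sigma}(f_0-f(y)).
\label{eq:telescope}
\end{multline}
If $\|\p k\|\to\infty$, no such $y$ can exist. Then $f(y)>f_\infty$ for
all feasible $y$, and (b) follows.

Otherwise the run has a cluster point $x\in C$. Since
$f_k\ge f_0+g_0^\top(\p k-\p0)$, the limit $f_\infty$ is finite. For
$j\ge k$ we have $g_k^\top(\p j-\p k)\le f_j-f_k\le0$, and hence
$g_k^\top(x-\p k)\le0$. By \eqref{eq:key} with $y=x$, the nonnegative
sequence
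\[
\|\p k-x\|^2+\frac{2\bar\alpha}{\sigma}(f_k-f_\infty)
\]
is nonincreasing. It tends to zero along a subsequence, so $\p k\to x$.
This is the quasi-Fej\'er argument of \cite{iusem2003}, arranged so that
$f$ is never evaluated at $x$.

If $x\notin U$, Lemma~\ref{lem:ladder} gives (c). Suppose that $x\in U$ is
not optimal. Then there is a feasible $y$ with $f(y)<f(x)=f_\infty$, and
\eqref{eq:telescope} gives $\sum_k\alpha_k<\infty$. On the other hand,
statement 1) of Lemma~\ref{lem:accept} and \eqref{eq:grid} bound
$\alpha_k$ away from zero for large $k$. This contradiction shows that
$x\in U$ implies (a).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass:steep} excludes (c), and both (a) and (b) give
$f_k\to f^\star$. If $C$ is bounded or a solution exists, then (b) is
excluded too, so $\p k$ converges to a solution $p^\star\in U$. The
iterates together with $p^\star$ form a compact subset $\mathcal P$ of
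$U$. This proves statement 1).

For statement 2), choose $\eta>0$ such that the closed
$\eta$-neighborhood of $\mathcal P$ lies in $U$. On this compact set the
locally Lipschitz map $\nabla f$ has a Lipschitz constant $L$ and a norm
bound $G>0$. By \eqref{eq:proj}, Lemma~\ref{lem:accept}, and
\eqref{eq:grid},
\[
\alpha_k\ge\min\{\bar\alpha,\ \rho(1-\theta)\eta/G,\ 2\rho(1-\sigma)/L\}>0
\]
for every $k$.

Next let $\nabla f$ be $L_\star$-Lipschitz on
$\Ball(p^\star,2\eta_\star)\subset U$. Since
$q_\alpha(p^\star)=p^\star$ and $P_C$ is nonexpansive, every
$\alpha\le\bar\alpha$ satisfies
\[
\|q_\alpha(\p k)-\p k\|
\le2\|\p k-p^\star\|+\bar\alpha\|g_k-\nabla f(p^\star)\|.
\]
For large $k$, the right-hand side is at most $(1-\theta)\eta_\star$, and
$\Ball(\p k,\eta_\star)\subset\Ball(p^\star,2\eta_\star)$.
Lemma~\ref{lem:accept} and \eqref{eq:grid} then give \eqref{eq:eventual}.
\end{IEEEproof}

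\begin{IEEEproof}[Proof of Corollary~\ref{cor:rates}]
Taking $y=p^\star$ in \eqref{eq:telescope} gives
$2\underline\alpha\sum_{k\ge0}\delta_k\le Q$. Because $\delta_k$ is
nonincreasing, this implies the first bound in \eqref{eq:rates} and also
$K\delta_K\to0$.

Put $j=\lceil K/2\rceil$. Both $j+1$ and $K-j+1$ are at least $(K+1)/2$.
Summing \eqref{eq:decrease} over $j\le k\le K$ gives
\[
\sigma\underline\alpha\,\frac{K+1}{2}
\min_{k\le K}\|\mathcal G_{\alpha_k}(\p k)\|^2
\le\delta_j\le\frac{Q}{\underline\alpha(K+1)}.
\]
This is the second bound, and $\delta_j=o(1/K)$ gives its $o(1/K)$ form.

Apply \eqref{eq:progress} with $y\in\mathcal S$, use
$g_k^\top(\p k-y)\ge\delta_k$, and let $\|\p k-y\|$ approach
$\dist(\p k,\mathcal S)$. Under \eqref{eq:growth} we obtain
\[
\delta_k-\delta_{k+1}\ge
\sigma\Bigl(t-\frac{t^2}{2\mu\alpha_k}\Bigr)\delta_k.
\]
The choice $t=\min\{1,\mu\alpha_k\}$ yields \eqref{eq:linear}. If this
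holds for all large $k$, then $\delta_k$ decays geometrically. So does
$\|\p k-p^\star\|\le\sum_{l\ge k}\|s_l\|$, because
$\|s_l\|^2\le\bar\alpha\delta_l/\sigma$.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm:necessity} and \ref{thm:apriori}}
\label{app:necessity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:necessity}]
Assumption~\ref{ass:steep} passes from $f$ to $f_c$, so 1) implies 2) by
Theorem~\ref{thm:main}. A sequence in $U$ with a limit in $U$ keeps a
positive distance from $U^c$, so 2) implies 3). A run as in 3) satisfies
neither (b) nor (c) of Theorem~\ref{thm:limits}, so 3) implies 4).

Suppose that 1) fails. After passing to a subsequence, we have
$y_j\in C\cap U$ with $y_j\to x\in C\setminus U$ and
$\nabla f(y_j)\to\xi\in\Real^n$. Since $U$ is open and convex, there is
$v\in\Real^n$ with $v^\top(x-y)>0$ for all $y\in U$. Put $c:=-\xi-v$. For
any $y\in C\cap U$, monotonicity of $\nabla f$ gives
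$(\nabla f(y)-\xi)^\top(x-y)\le0$ in the limit. Therefore
\[
\nabla f_c(y)^\top(x-y)\le-v^\top(x-y)<0.
\]
As $x\in C$, the point $y$ is not a minimizer of $f_c$. Hence 4) fails.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:apriori}]
By \eqref{eq:domain}, $\p{k+1}=\theta\p k+(1-\theta)y$ for some $y\in U$.
The convex set $U$ contains the open ball of radius $\varrho(\p k)$ about
$\p k$, and so $\varrho(\p{k+1})\ge\theta\varrho(\p k)$. For
$t\ge\gamma_0$, the definitions of $d$ and $H$ then give
\begin{align}
\gamma_k\le t\quad\Longrightarrow\quad\gamma_{k+1}\le H(t).
\label{eq:onestep}
\end{align}
The numbers $M_i$ are increasing. Suppose that $\gamma_l>M_N$ for some
$l$. Put $e:=l+1$ and
\[
a_i:=1+\max\{k\le l\mid\gamma_k\le M_{i-1}\}\qquad(1\le i\le N+1).
\]
These indices exist because $\gamma_0\le M_0$, and $a_i\le l$ because
$\gamma_l>M_N$. By construction, $m_i>M_{i-1}$; in particular
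$m_1\ge\Gamma$. For $i\le N$, \eqref{eq:onestep} gives
\[
\Lambda\gamma_{a_i}\le\Lambda H(M_{i-1})=M_i<m_{i+1}.
\]
This also shows $\gamma_{a_i}\le M_i$, so $a_{i+1}>a_i$. We have built a
ladder with $N+1$ rungs, contrary to Lemma~\ref{lem:ladder}.

Thus $\gamma_k\le M$ for all $k$, and hence $\p k\in\mathcal K(d_\star)$.
Statement 2) of Lemma~\ref{lem:accept} with $\eta=d_\star/2$, together
with \eqref{eq:proj} and \eqref{eq:grid}, gives \eqref{eq:apriori}.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm:spectral} and \ref{thm:vcs}}
\label{app:scoring}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:spectral}]
The function $\varphi(Y):=\tr h(Y)$ has gradient $h'(Y)$ at $Y\succ0$. By
the Daleckii--Krein formula \cite[Thm.~V.3.3]{bhatia1997}, this gradient
is continuously differentiable. In an orthonormal eigenbasis of $Y$ with
eigenvalues $\lambda_i$, the Hessian of $\varphi$ is the quadratic form
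\[
Z\mapsto\sum_{i,j}
\frac{h'(\lambda_i)-h'(\lambda_j)}{\lambda_i-\lambda_j}\,Z_{ij}^2,
\]
where the quotient means $h''(\lambda_i)$ if $\lambda_i=\lambda_j$. This
form is positive definite. Hence $f_h$ is convex and twice continuously
differentiable on the open convex set $X$.

Fix $z\in C\cap X$, and let
$\bar\lambda:=\max_{p\in C}\lambda_{\max}(W(p))$. If $p\in C\cap X$ tends
to a point outside $X$, then $\lambda:=\lambda_{\min}(W(p))\to0$. Once
$h'(\lambda)<0$, expansion in an eigenbasis of $W(p)$ gives
\begin{align*}
&\nabla f_h(p)^\top z=\tr\bigl(h'(W(p))W(z)\bigr)\\
&\quad\le h'(\lambda)\lambda_{\min}(W(z))
+\max\{h'(\bar\lambda),0\}\tr W(z).
\end{align*}
The right-hand side tends to $-\infty$. Thus Assumption~\ref{ass:steep}
holds, and Theorem~\ref{thm:main} and Corollary~\ref{cor:rates} apply.

It remains to verify \eqref{eq:growth} near the limit $p^\star$. The
function $\varphi$ is strongly convex near $W(p^\star)$, and
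$\nabla f_h(p^\star)^\top(p-p^\star)\ge0$ on $C$. Hence there is $c_1>0$
with
\[
f_h(p)-f^\star\ge c_1\|W(p-p^\star)\|_{\rm F}^2
\]
for all $p\in C$ near $p^\star$. The set
$\mathcal S':=\{y\in C\mid W(y)=W(p^\star)\}$ is contained in
$\mathcal S$. It therefore suffices to find $c_2>0$ with
\[
\dist(p,\mathcal S')\le c_2\|W(p-p^\star)\|_{\rm F}\qquad(p\in C).
\]
Under injectivity on $\mathcal L_C$, this holds because
$p-p^\star\in\mathcal L_C$. For a polytope it follows from Hoffman's bound
\cite{hoffman1952}: the distance to a nonempty polyhedron is at most a
constant times the violation of its defining linear equations and
inequalities.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:vcs}]
Fix $k$, write $p=\p k$, and define
\begin{align*}
S(v)&:=W(p)^{-1/2}W(v)W(p)^{-1/2},\\
G&:=\max_{y\in C}g_k^\top(p-y),\qquad\nu:=n+G.
\end{align*}
Convexity gives $G\ge\delta_k$. Moreover, $g_k^\top v=-\tr S(v)$ and
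$S(p)=I$. For $y\in C$ we thus have $S(y)\succeq0$ and
$\tr S(y)=n+g_k^\top(p-y)\le\nu$.

Every $v\in\mathcal L_C$ of norm $w$ equals $y-y'$ with $y,y'\in C$, and
$\tr(S(y)S(y'))\ge0$. By homogeneity, all $v\in\mathcal L_C$ satisfy
\begin{align}
\begin{aligned}
\max\{|\tr S(v)|,\|S(v)\|_2\}&\le\nu\|v\|/w,\\
\|S(v)\|_{\rm F}^2&\le2\nu^2\|v\|^2/w^2.
\end{aligned}
\label{eq:S}
\end{align}

Let $\alpha\le(1-\sigma)w^2/(2\nu^2)$, and put $v:=q_\alpha(p)-p$ and
$a:=\tr S(v)=-g_k^\top v$. By \eqref{eq:proj} and \eqref{eq:S},
$\|v\|^2/\alpha\le a\le\nu\|v\|/w$. Hence $\|v\|\le\alpha\nu/w$ and
\[
\|S(v)\|_2\le\alpha\nu^2/w^2<1/2\le1-\theta.
\]
Thus $I+S(v)/(1-\theta)\succ0$, which is \eqref{eq:domain}. Since
$-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
\begin{align*}
f(p+v)-f(p)&=-\log\det(I+S(v))\\
&\le-a+\|S(v)\|_{\rm F}^2\\
&\le-(1-2\alpha\nu^2/w^2)a\le-\sigma a.
\end{align*}
So $\alpha$ is acceptable. By \eqref{eq:grid} and $\nu\ge n$, we conclude
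that $\alpha_k\ge\beta/\nu^2$.

Apply \eqref{eq:progress} with a point $y$ attaining $G$ and with
$t=2\beta G/(\nu^2D^2)$. Here $t\le1$, because $2\beta\le w^2\le D^2$ and
$G\le\nu\le\nu^2$. The result is
\[
\delta_k-\delta_{k+1}
\ge\frac{\sigma\beta}{D^2}\Bigl(\frac{G}{n+G}\Bigr)^2
\ge\frac{\sigma\beta}{D^2}\Bigl(\frac{\delta_k}{n+\delta_k}\Bigr)^2.
\]
Suppose that $\delta_K>\varepsilon$. Since $(1+n/x)^2$ is decreasing in
$x>0$,
\begin{align*}
\frac{\sigma\beta K}{D^2}
&\le\sum_{k=0}^{K-1}(\delta_k-\delta_{k+1})
\Bigl(1+\frac{n}{\delta_k}\Bigr)^2\\
&\le\int_\varepsilon^{\delta_0}\Bigl(2+\frac{2n^2}{x^2}\Bigr)dx
<2\delta_0+\frac{2n^2}{\varepsilon}.
\end{align*}
This contradicts \eqref{eq:vcs} and proves the first claim.

Finally, let $C=\Delta_m$ with $m\ge2$, so that $D^2=2$. If $v$ has zero
sum and $\|v\|\le2/\sqrt m$, then its positive and negative parts have
equal mass at most one. Adding a common nonnegative vector to both parts
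shows that $v\in C-C$. Hence $w\ge2/\sqrt m$, and
$\beta\ge2\rho(1-\sigma)/m$ when $\bar\alpha\ge1$. The uniform allocation
satisfies $W(\p0)\succeq W(p^\star)/m$. It is therefore feasible and has
$\delta_0\le n\log m$, which gives \eqref{eq:vcs_simplex}.
\end{IEEEproof}

\end{document}
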